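\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mc}{maxcut}
\DeclareMathOperator{\opt}{opt}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof that Rank-One \\ $\ell_1$-Norm Matrix Approximation is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank approximation in the component-wise $\ell_1$-norm ($\ell_1$-LRA) is a standard robust alternative to principal component analysis (PCA). Gillis and Vavasis proved that it is NP-hard, even for rank one and for input matrices with entries in $\{-1,+1\}$. We give a short, self-contained proof of their theorem that replaces both steps of the original argument. MAX CUT is encoded exactly, by swapping two entries of a Hadamard matrix for each edge. Real solutions are rounded to $\{-1,+1\}$ solutions by means of a telescoping product. The same two steps give NP-hardness of rank-one $\ell_p$-LRA for $0 \leq p < 1$.
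\end{abstract}

\section{Introduction}

Approximating a data matrix by a matrix of low rank is a basic form of dimensionality reduction. With the least squares error, the singular value decomposition solves this problem, but a few corrupted entries can ruin the solution. A common remedy is to add up the absolute values of the errors. For $M \in \mathbb{R}^{m \times n}$ and a target rank $r$, this leads to $\ell_1$-LRA:
\begin{equation} \label{l1lra}
\opt_r(M) \; = \; \min_{\rank(X) \leq r} \|M-X\|_1,
\qquad \text{where } \|M-X\|_1 = \sum_{i,j} |M_{ij}-X_{ij}| .
\end{equation}
We refer to~\cite{GV18} for applications and for the link with robust PCA, and to~\cite{SWZ17,BBB19} for approximation algorithms.

Gillis and Vavasis~\cite{GV18} showed that~\eqref{l1lra} is NP-hard for $r=1$. To describe their proof, call a vector or a matrix with entries in $\{-1,+1\}$ a \emph{sign} vector or matrix, and let
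\[
\|A\|_{\infty \to 1} \; = \; \max_{u \in \{-1,+1\}^m, \, v \in \{-1,+1\}^n} u^T A v .
\]
Since $|a-t| = 1-at$ for $a = \pm 1$ and $|t| \leq 1$, a sign matrix $A$ and sign vectors $u,v$ satisfy
\begin{equation} \label{link}
\|A-uv^T\|_1 \; = \; mn - u^T A v .
\end{equation}
Two facts are therefore needed.
\begin{enumerate}
\item \emph{Computing $\|A\|_{\infty \to 1}$ is NP-hard for sign matrices.}
This problem is also known as the Gale--Berlekamp switching game, and its hardness goes back to Roth and Viswanathan~\cite{RV08}. If zero entries are allowed, the signed incidence matrix of a graph $G=(V,E)$ encodes MAX CUT; see~\cite{AN06}. To remove the zeros, the proof in~\cite{GV18} expands each nonzero entry into a constant block, and each zero into a Hadamard block, of order larger than $|V|^2|E|^2$. It must then deal with vectors that are not constant on the blocks, and show that the Hadamard blocks contribute less than one edge does. The other deterministic reductions that we know for this problem and its close variants~\cite{RV08,F14,DHJ15} use the same kind of expansion.

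\item \emph{For a sign matrix, real factors do no better than sign factors.}
The proof in~\cite{GV18} moves an optimal solution to breakpoints of the objective function and partitions it into blocks according to magnitudes. It then computes the effect of two rescalings on four classes of entries, and combines the two resulting inequalities. The later hardness results in~\cite{SWZ17,SDVG26} quote this theorem, and we are not aware of another proof of it.
\end{enumerate}

\subsection{Contribution and outline of the paper}

We keep the two-step plan of~\cite{GV18}, and carry out each step by a different and shorter argument. The only outside result that we use is the NP-hardness of MAX CUT on simple unweighted graphs~\cite{GJS76}.

In Section~\ref{sec2}, we start from one Hadamard matrix whose bilinear form has so many maximizers that every cut is represented among them, and we swap two of its entries per edge. The norm increases by exactly four times the size of a maximum cut (Theorem~\ref{th1}). There are no error terms to estimate and no fractional cuts to round.
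In Section~\ref{sec3}, we round arbitrary real factors to random signs so that no entry has a larger expected error than before (Lemma~\ref{lem2}). Optimality conditions play no role, and the rounding does not depend on the input matrix. The main theorem (Theorem~\ref{th3}) follows.

The remaining sections contain consequences. Section~\ref{sec4} treats $\ell_p$-LRA for $0<p<1$, whose hardness was anticipated in the conclusion of~\cite{GV18}, and recovers the hardness of $\ell_0$-LRA, of the cut norm and of binary matrix factorization. Section~\ref{sec5} extends the hardness of $\ell_1$-LRA to every fixed rank.

\section{The norm $\|.\|_{\infty \to 1}$ of $\{-1,+1\}$ matrices} \label{sec2}

Let $q$ be a power of two, and let $h_1,\dots,h_q$ be the columns of the $q \times q$ Kronecker power of
$\left(\begin{smallmatrix} 1 & 1 \\ 1 & -1 \end{smallmatrix}\right)$.
They are mutually orthogonal sign vectors, so that $\sum_b h_b h_b^T = qI$, and the first entry of each of them is~$1$. Let $H$ be the $q^2 \times q^2$ sign matrix whose $(a,b)$ block is
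\[
h_b h_a^T \qquad (1 \leq a,b \leq q).
\]

\begin{lemma} \label{lem1}
All sign vectors $u,v$ satisfy $u^T H v \leq q^3$. For every $s \in \{-1,+1\}^q$, equality holds when $u$ and $v$ both equal the stacked vector $z = [s_1h_1; \dots; s_qh_q]$.
\end{lemma}
\begin{proof}
The $(a,a')$ block of $HH^T$ is $(h_a^Th_{a'}) \sum_b h_bh_b^T$. Hence $HH^T = q^2 I$, and
$u^THv \leq q \|u\|_2 \|v\|_2 = q^3$.
The $a$th block of $Hz$ is $\sum_b s_b (h_a^Th_b) h_b = q s_a h_a$. Hence $Hz = qz$, and $z^THz = q^3$.
\end{proof}

This lemma is not new. Hadamard matrices with rank-one blocks appear in the work of Kharaghani~\cite{K85}, the vectors $z$ are bent functions of Maiorana--McFarland type~\cite{M73}, and such families of sign eigenvectors are studied in~\cite{SLC22,AEKO24}. What matters for us is that the $q$ signs $s_a$ can be chosen freely, so that each vertex and each edge of a graph can have its own. We write $\mc(G)$ for the largest number of edges in a cut of $G$.

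\begin{theorem} \label{th1}
Let $G=(V,E)$ be a simple graph, and let $q$ be the smallest power of two with $q \geq |V|+|E|$. One can construct in polynomial time a $q^2 \times q^2$ sign matrix $A$ such that
\[
\|A\|_{\infty \to 1} \; = \; q^3 + 4 \mc(G) .
\]
\end{theorem}
\begin{proof}
Identify the vertices and the edges with $|V|+|E|$ distinct elements of $\{1,\dots,q\}$. For each vertex $i$, let $c(i)$ be the index of the first column in block column $i$ of $H$. In every block row, this column equals $h_i$.

Let $e=\{i,j\}$ be an edge. Since $h_i \neq h_j$, block row $e$ contains a row $\rho(e)$ whose entries in columns $c(i)$ and $c(j)$ differ. Orient the edge as $e=(i,j)$ so that these entries are $-1$ and $+1$, respectively, and swap them. Different edges use different rows. After all swaps, we have a sign matrix $A$ with
\begin{equation} \label{swap}
u^TAv \; = \; u^THv \; + \sum_{e=(i,j) \in E} 2 u_{\rho(e)} \big( v_{c(i)} - v_{c(j)} \big) .
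\end{equation}
Let $u,v$ be sign vectors. The first term is at most $q^3$ by Lemma~\ref{lem1}. The signs $v_{c(i)}$, $i \in V$, define a cut of $G$; an edge contributes at most $4$ to the sum if it is in this cut, and $0$ otherwise. Hence $u^TAv \leq q^3 + 4\mc(G)$.

To attain this bound, take $u=v=z$ as in Lemma~\ref{lem1}, so that the first term equals $q^3$ whatever $s$ is. Choose the signs $s_i = z_{c(i)}$, $i \in V$, according to a maximum cut. For each edge $e=(i,j)$, choose the sign $s_e$ of block $e$ so that $z_{\rho(e)} = s_i$. The other signs are arbitrary. Edge $e$ then contributes $2s_i(s_i-s_j)$, which equals $4$ if $e$ is in the cut and $0$ otherwise.
\end{proof}

\section{Rank-one approximation in the component-wise $\ell_1$-norm} \label{sec3}

We now turn to real factors. The idea is to view $x_iy_j$ as the ratio of $x_i$ to $1/y_j$. Once these numbers are sorted by magnitude, the ratio of an earlier one to a later one is a product of consecutive ratios, and each consecutive ratio is the mean of a random sign. The resulting chain of signs is the classical one-dimensional Ising chain, or random telegraph signal, used here as a rounding scheme.

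\begin{lemma} \label{lem2}
For any $x \in \mathbb{R}^m$ and $y \in \mathbb{R}^n$, there are random sign vectors $u,v$ such that
\[
\E \, |a - u_iv_j| \; \leq \; |a - x_iy_j| \qquad \text{for all $i,j$ and all $a \in \{-1,+1\}$.}
\]
\end{lemma}
\begin{proof}
Put the nonzero $x_i$ and the reciprocals $1/y_j$ of the nonzero $y_j$ in a single list $w_1,\dots,w_N$, keeping repetitions, with $|w_1| \leq \dots \leq |w_N|$. Let $\varepsilon_1,\dots,\varepsilon_{N-1}$ be independent random signs with means $\E\,\varepsilon_k = w_k/w_{k+1} \in [-1,1]$. Set $\sigma_1 = 1$ and $\sigma_{k+1} = \sigma_k \varepsilon_k$. For $k<l$,
\begin{equation} \label{telescope}
\E [\sigma_k \sigma_l] \; = \; \E[\varepsilon_k \cdots \varepsilon_{l-1}]
\; = \; \frac{w_k}{w_{k+1}} \cdots \frac{w_{l-1}}{w_l} \; = \; \frac{w_k}{w_l} .
\end{equation}
Let $u_i = \sigma_k$ if $x_i$ is at position $k$ of the list, and let $v_j = \sigma_l$ if $1/y_j$ is at position $l$. The zero entries of $x$ and $y$ receive further independent signs of mean zero.

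Fix $i,j$ and $a$, and let $t = x_iy_j$ and $\mu = \E[u_iv_j]$. We have
\[
\E\,|a-u_iv_j| \; = \; 1 - a\mu \; = \; |a-\mu| .
\]
If $t=0$, then $\mu = 0 = t$. If $x_i$ comes before $1/y_j$ in the list, then $\mu = t$ by~\eqref{telescope}. If it comes after, then $|t| \geq 1$ and $\mu = 1/t$, so that $|a-\mu| = |a-t|/|t| \leq |a-t|$.
\end{proof}

\begin{theorem} \label{th2}
Let $A$ be an $m \times n$ sign matrix. For any $x \in \mathbb{R}^m$ and $y \in \mathbb{R}^n$, there are sign vectors $u,v$ with $\|A-uv^T\|_1 \leq \|A-xy^T\|_1$. Consequently,
\[
\opt_1(A) \; = \; mn - \|A\|_{\infty \to 1} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem2} with $a = A_{ij}$ and sum over $i,j$ to get $\E\,\|A-uv^T\|_1 \leq \|A-xy^T\|_1$. Some outcome is no worse than the mean. The formula follows from~\eqref{link}.
\end{proof}

\begin{theorem}[Gillis and Vavasis~\cite{GV18}] \label{th3}
Given a sign matrix $A$ and an integer $D$, it is NP-complete to decide whether there are real vectors $x,y$ with $\|A-xy^T\|_1 \leq D$. In particular, problem~\eqref{l1lra} is NP-hard for $r=1$.
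\end{theorem}
\begin{proof}
By Theorem~\ref{th2}, sign vectors serve as certificates, and the matrix of Theorem~\ref{th1} satisfies
\[
\opt_1(A) \; = \; q^4 - q^3 - 4 \mc(G) .
\]
Hence $G$ has a cut with at least $K$ edges if and only if $\opt_1(A) \leq q^4-q^3-4K$.
\end{proof}

\begin{remark}[Deterministic rounding]
For rational $x,y$, the vectors of Theorem~\ref{th2} can be found in polynomial time by the method of conditional expectations. Each $u_iv_j$ is a product of distinct independent signs. The expected error is therefore an explicit function of the means of these signs, and it is affine in each mean. Moving the means one at a time to the better of the endpoints $\pm 1$ never increases it. In particular, any optimal solution can be converted into an optimal solution made of sign vectors.
\end{remark}

\begin{example}
Let $J$ denote a matrix of all ones and let $\alpha = 1/\sqrt{2}$. The following data are given in~\cite{GV18} as an example of a local minimum that is not made of signs:
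\[
A = \begin{pmatrix} J_{2 \times 4} & J_{2 \times 2} \\ 2I_4 - J_{4 \times 4} & J_{4 \times 2} \end{pmatrix},
\qquad
\begin{aligned}
x &= (1,1,\alpha,\alpha,\alpha,\alpha)^T, \\
y &= (1,1,1,1,1/\alpha,1/\alpha)^T.
\end{aligned}
\]
The error is $12+8\sqrt{2} \approx 23.3$. The list $w$ consists of six copies of $\alpha$ followed by six copies of $1$, so only $\varepsilon_6$ is random, and its mean is $\alpha$. The outcomes $\varepsilon_6 = 1$ and $\varepsilon_6 = -1$ have errors $24$ and $16$, and the expected error is $20+4\alpha \approx 22.8$.
\end{example}

\section{Rank-one $\ell_p$-LRA, cut norm and binary matrix factorization} \label{sec4}

In $\ell_p$-LRA, the error is $\sum_{i,j} |M_{ij}-X_{ij}|^p$. With the convention $0^0=0$, the case $p=0$ counts the mismatched entries, and is the fixed-rank form of robust PCA.

\begin{corollary} \label{cor1}
For $0 \leq p \leq 1$ and any $m \times n$ sign matrix $A$,
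\[
\min_{x \in \mathbb{R}^m, \, y \in \mathbb{R}^n} \; \sum_{i,j} |A_{ij}-x_iy_j|^p
\; = \; 2^{p-1} \big( mn - \|A\|_{\infty \to 1} \big),
\]
and the minimum is attained by sign vectors. Rank-one $\ell_p$-LRA is NP-hard for every fixed rational $p \in [0,1]$.
\end{corollary}
\begin{proof}
Take $u,v$ from Lemma~\ref{lem2}, fix $i,j$, and let $\delta = |A_{ij}-x_iy_j|$. The error $|A_{ij}-u_iv_j|$ is $0$ or $2$, and its mean is at most $\delta$. It therefore equals $2$ with probability at most $\min(1,\delta/2) \leq (\delta/2)^p$, which gives $\E\,|A_{ij}-u_iv_j|^p \leq \delta^p$. Summing over $i,j$ shows that sign vectors are optimal. Their error is $2^{p-1}\|A-uv^T\|_1$, and~\eqref{link} yields the formula.

For the matrix of Theorem~\ref{th1}, the minimum is $2^{p-1}(q^4-q^3) - 2^{p+1}\mc(G)$. Consecutive cut sizes give values that are at least $2$ apart, so a rational threshold separating them can be computed in polynomial time.
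\end{proof}

The cut norm of a matrix $C$ is the maximum of $|x^TCy|$ over binary vectors $x,y$. Rank-one binary matrix factorization (BMF) asks for binary vectors $x,y$ that minimize the number of mismatches between $xy^T$ and a given binary matrix. The next statement is from~\cite{GV18}; the BMF part was obtained independently in~\cite{DHJ15}. As in~\cite{GV18}, we deduce it by doubling the matrix.

\begin{corollary}
Computing the cut norm of a sign matrix is NP-hard. So are rank-one BMF and rank-one $\ell_0$-LRA of a binary matrix.
\end{corollary}
\begin{proof}
For an $m \times n$ sign matrix $A$, let $C = \left(\begin{smallmatrix} A & -A \\ -A & A \end{smallmatrix}\right)$. Binary vectors $x=[x';x'']$ and $y=[y';y'']$ give $x^TCy = (x'-x'')^TA(y'-y'')$, and the two differences range over all vectors with entries in $\{-1,0,1\}$. By bilinearity, the maxima of $x^TCy$ and of $|x^TCy|$ both equal $\|A\|_{\infty \to 1}$, which is NP-hard to compute by Theorem~\ref{th1}.

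The binary matrix $M=(C+J)/2$ differs from $xy^T$ in
$\sum_{i,j} (M_{ij} + x_iy_j - 2M_{ij}x_iy_j) = 2mn - x^TCy$
entries, so the optimal BMF error is $2mn - \|A\|_{\infty \to 1}$. Real factors do no better, because replacing their nonzero entries by $1$ preserves every entry of $xy^T$ that equals $0$ or $1$.
\end{proof}

\section{Approximations of higher rank} \label{sec5}

The hardness of $\ell_1$-LRA passes to larger ranks if one appends large diagonal entries to the input, an idea used by Song, Woodruff and Zhong~\cite[Section~H.4]{SWZ17}. A Schur complement shows that the optimal value is preserved exactly.

\begin{lemma} \label{lem3}
If $T>0$ and $\opt_r(M) \leq T$, then $\opt_{r+1}\big(\diag(M,2T)\big) = \opt_r(M)$.
\end{lemma}
\begin{proof}
Appending the diagonal entry $2T$ to an optimal approximation of $M$ shows that the left-hand side is at most the right-hand side. Conversely, let
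$\left(\begin{smallmatrix} Y & f \\ g^T & d \end{smallmatrix}\right)$
be an optimal approximation of $\diag(M,2T)$ of rank at most $r+1$. Its error is at most $T$, so $\|f\|_1 \leq T \leq d$. The Schur complement $X = Y - fg^T/d$ has rank at most $r$, and
\[
\|M-X\|_1 \; \leq \; \|M-Y\|_1 + \frac{\|f\|_1 \|g\|_1}{d}
\; \leq \; \|M-Y\|_1 + \|g\|_1 \; \leq \; \opt_{r+1}\big(\diag(M,2T)\big) . \qedhere
\]
\end{proof}

\begin{corollary}
Problem~\eqref{l1lra} is NP-hard for every fixed $r \geq 1$.
\end{corollary}
\begin{proof}
An $m \times n$ sign matrix $A$ has $\opt_1(A) \leq mn$. Applying Lemma~\ref{lem3} $r-1$ times with $T=mn$ gives $\opt_r\big(\diag(A,2mn\,I_{r-1})\big) = \opt_1(A)$, and Theorem~\ref{th3} applies.
\end{proof}

\section{Conclusion and Future Work}

We have derived the NP-hardness of rank-one $\ell_1$-LRA from two identities:
\begin{itemize}
\item Identity~\eqref{swap} places a maximum cut inside a sign matrix of order less than $4(|V|+|E|)^2$ that differs from a Hadamard matrix in only $2|E|$ entries.
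\item Identity~\eqref{telescope} turns real factors into sign factors without increasing the error.
\end{itemize}
The rounding step works for $0 \leq p \leq 1$ and for no larger $p$. Indeed, for $A = \left(\begin{smallmatrix} 1 & 1 \\ 1 & -1 \end{smallmatrix}\right)$, sign factors have error at least $2^p$, whereas the rank-one matrix $tJ$ has error $3(1-t)^p+(1+t)^p$, which is smaller when $p>1$ and $t$ is slightly below $1$. It would be interesting to know whether a reduction as short as that of Theorem~\ref{th1} exists for the rank-one problem with $1<p<2$.

\end{document}
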